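# The Exact Gap Between Stochastic and Adversarial Minimax Rates in Bandits and Partial Monitoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the adversarial minimax rate can exceed the stochastic minimax rate when the action set is arbitrary. Suppose a bandit problem admits regret $n^\alpha$ against all i.i.d. adversaries, where $\alpha\in[1/2,1)$. Then it admits regret $n^{2\alpha/(1+\alpha)}$ against all oblivious adversaries, up to logarithmic factors. For partial monitoring with finitely many signals the corresponding exponent is $(1+\alpha)/2$. Both exponents are attained by games with compact action sets and continuous losses, as is every smaller exponent down to $\alpha$. In particular, some bandit has stochastic regret $n^{1/2}$ and adversarial regret $n^{2/3}$, and no bandit with that stochastic rate is harder. The upper bounds come from a Bayesian analysis that uses stochastic policies both to control the information ratio and to compress the comparator. The lower bounds show that least favourable priors can be far from stationary, and they give a polynomial separation for linear bandits.

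## 1 Introduction

In the familiar bandit problems, an arbitrary sequence of losses forces the same rate of regret as an i.i.d. sequence. This paper asks whether that is a general law and, if not, what replaces it.

A game consists of a set of actions $\mathcal A$, a set of outcomes $\mathcal X$, a finite set of signals $\Sigma$, a loss function $\mathcal L:\mathcal A\times\mathcal X\to[0,1]$ and a distribution $\Phi(a,x)$ on $\Sigma$ for each pair $(a,x)$. The sets $\mathcal A$ and $\mathcal X$ are arbitrary. An adversary fixes $x_1,\dots,x_n$ in advance. In round $t$ the learner plays $A_t$, incurs the loss $\mathcal L(A_t,x_t)$ and sees only a signal $\sigma_t\sim\Phi(A_t,x_t)$.

The game is a *bandit* if $\Phi(a,x)$ is Bernoulli with mean $\mathcal L(a,x)$. It is *compact* if $\mathcal A$ and $\mathcal X$ are compact metric spaces and $\mathcal L$ and $\Phi$ are continuous. The adversarial minimax regret is
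$$
\mathfrak R_n=\inf_\pi\sup_{x\in\mathcal X^n}\left(\mathbb E\sum_{t=1}^n\mathcal L(A_t,x_t)-\inf_{a}\sum_{t=1}^n\mathcal L(a,x_t)\right).
$$
Let $\mathcal U$ be the set of finitely supported distributions on $\mathcal X$, and extend $\mathcal L$ and $\Phi$ linearly to $\mathcal U$. The stochastic minimax regret is
$$
\mathfrak S_n=\inf_\pi\sup_{u\in\mathcal U}\left(\mathbb E\sum_{t=1}^n\mathcal L(A_t,u)-n\inf_a\mathcal L(a,u)\right),
$$
where the outcomes are now i.i.d. with law $u$. Averaging over the sequence shows that $\mathfrak S_n\le\mathfrak R_n$. The stochastic adversary may use every mixture of outcomes, so a gap between the two quantities cannot come from a lack of convexity.

**Bayesian viewpoint.** Lattimore and Szepesvári (2019) showed that, with finitely many actions, the minimax regret is the largest Bayesian regret over priors on outcome sequences. In the same way $\mathfrak S_n$ corresponds to *stationary* priors, which draw $u$ once and then sample from it. Our question is how much the adversary loses by using only stationary priors.

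**Contributions.** We find all possible pairs of rates $\mathfrak S_n\approx n^\alpha$ and $\mathfrak R_n\approx n^\beta$ with $\alpha\in[1/2,1)$. The result is Theorem 6 and is summarised below.

| Setting | Possible values of $\beta$ | Largest $\beta$ when $\alpha=1/2$ |
|---|---|---|
| Finitely many actions (known) | $\alpha$ | $1/2$ |
| Bandits | $[\alpha,\ 2\alpha/(1+\alpha)]$ | $2/3$ |
| Partial monitoring | $[\alpha,\ (1+\alpha)/2]$ | $3/4$ |

The upper limits follow from an inequality that does not involve the number of actions, a dimension or an observability condition (Theorem 2). They are attained by compact games (Theorem 7). The bandit with $\alpha=1/2$ and $\beta=2/3$ has adversarial regret at most $\sqrt n$ under full information. It is hard only when partial feedback and non-stationarity occur together. The same construction gives linear bandits of dimension polynomial in $n$ whose stochastic regret is $\tilde O(\sqrt n)$ and whose adversarial regret is $\Omega(n)$ (Corollary 8).

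## 2 Related work

The stochastic and adversarial exponents agree in finite partial monitoring (Bartók et al., 2014), and more generally when there are finitely many actions (Lattimore, 2022). For problems with observed rewards, Foster et al. (2022) show that adversarial regret is governed by the decision-estimation coefficient of the convex hull of the model class. Their upper bound carries the logarithm of the number of actions. Closing the analogous gap in the stochastic theory is left open by Foster, Golowich and Han (2023).

The closest work is by Chen et al. (2024). They replace the number of actions with a fractional covering number and determine the sample complexity of convex classes up to a square. Chen and Rakhlin (2025) extend this approach to changing environments. With observed rewards and under regularity conditions, our upper limit $(1+\alpha)/2$ is essentially implicit in those papers. As far as we know, the sharper limit for bandits, the extension to unobserved losses and all the matching lower bounds are new.

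Separations are known in other models. Thresholds on an interval can be learned from i.i.d. data but not online (Littlestone, 1988). There a single observation carries unboundedly many bits, and Theorem 6 shows that so large a gap is impossible with finitely many signals. Bandits with switching costs also separate the two settings (Dekel et al., 2014), but their losses depend on past actions.

Our upper bound follows the scheme of Russo and Van Roy (2016), Bubeck et al. (2015) and Lattimore and Szepesvári (2019). The last of these papers raises the extension to compact action sets. It also points out that algorithms built for stationary environments do not obviously transfer to general priors. Competing with a compressed version of the optimal action is an idea of Russo and Van Roy (2022) and Dong and Van Roy (2018). Obtaining an exploration distribution by running a policy on a reference model is standard in lower bounds for the decision-estimation coefficient. Our construction combines the order structure of thresholds with hidden hints, in the spirit of the cheat sheets of Aaronson, Ben-David and Kothari (2016).

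## 3 Notation and conventions

We write $[n]=\{1,\dots,n\}$. Logarithms are natural unless a base is shown. Relative entropy, total variation distance and mutual information are denoted by $\mathrm{KL}$, $\mathrm{TV}$ and $I$. The symbols $\tilde O$ and $\tilde\Theta$ hide polylogarithmic factors in the horizon. Let
$$
V(u)=\inf_a\mathcal L(a,u),\qquad \Delta(a,u)=\mathcal L(a,u)-V(u)\in[0,1].
$$
Functions of an action are extended linearly to distributions over actions.

**Policies and priors.** A deterministic policy maps strings of past signals to actions. A policy is a finitely supported mixture of deterministic policies, and priors are also finitely supported. No questions of measurability arise, and a policy uses only finitely many actions over a given horizon. For compact games, more general randomisation gains nothing, by the rounding argument in the next section. To run a policy *against* $u$ is to run it on i.i.d. outcomes with law $u$.

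## 4 Minimax theorem

Because $\Sigma$ is finite, an elementary form of duality suffices.

**Lemma 1.** *Let $\mathcal A_0\subset\mathcal A$ be finite. Suppose that for every prior on $\mathcal X^n$ some policy using only $\mathcal A_0$ has Bayesian regret at most $c$. Then $\mathfrak R_n\le c$. In a compact game, $\mathfrak R_n$ and $\mathfrak S_n$ are the suprema of the optimal Bayesian regret over priors on $\mathcal X^n$ and on $\mathcal U$, respectively.*

*Proof.* There are finitely many deterministic policies with values in $\mathcal A_0$, so their mixtures form a simplex. The Bayesian regret is affine in the prior, and it is affine and continuous on this simplex. The minimax theorem of Fan (1953) gives the first claim.

In a compact game, for every $\kappa>0$ each action can be rounded into a fixed finite set $\mathcal A_0$ so that, for all outcomes, its loss changes by at most $\kappa$ and its signal distribution changes by at most $\kappa$ in total variation. Rounding the actions of a policy changes its regret in any environment by at most $n\kappa+n^2\kappa$. Apply the minimax theorem on $\mathcal A_0$ and let $\kappa\to0$. ∎

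## 5 The regret information tradeoff

The usual information-theoretic bound multiplies an information ratio by the entropy of the optimal action. The next theorem controls both factors by the stochastic regret.

**Theorem 2.** *Let $m=4^\ell$ for an integer $\ell\ge1$. Let $\Gamma\ge1$ satisfy $\mathfrak S_j<\sqrt{\Gamma j}$ for all $j\le m$, and put $\varepsilon=\sqrt{\Gamma/m}$. Then for every $n$,*
$$
\mathfrak R_n\le 28\,\ell\, n\varepsilon+2^{16}\ell^2\sqrt{n\Gamma D},
$$
*where $D$ may be any of the following:*

*(a) $\log|\mathcal B|$, if $\mathcal B\subset\mathcal A$ is finite and $\min_{b\in\mathcal B}\Delta(b,u)\le\varepsilon$ for all $u\in\mathcal U$;*

*(b) $m\log|\Sigma|$;*

*(c) $3\sqrt{\Gamma m}\,\log m$, if the game is a bandit.*

For the rest of the section let $J=\{4,16,\dots,m\}$ and $\varepsilon_j=\sqrt{\Gamma/j}$. For each $j\in J$ fix a policy $\pi_j$ whose regret over $j$ rounds is at most $j\varepsilon_j$ against every $u\in\mathcal U$. Let $\mathcal A_0$ be the finite set of actions used by these policies.

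The first lemma compresses the comparator. The saving for bandits arises because a nearly optimal action reveals little beyond the optimal value, so information has to be paid for with regret.

**Lemma 3.** *Let $U$ be a random element of $\mathcal U$ with finite range. For each choice of $D$ in Theorem 2 there is a random action $B$ with finite range such that $\mathbb E\Delta(B,U)\le\varepsilon$ and $I(U;B)\le D$.*

*Proof.* For (a), take the best action in $\mathcal B$. Otherwise run $\pi_m$ against $U$ and let $B$ be the action played in a uniformly random round. Then $\mathbb E\Delta(B,U)\le\varepsilon$. Let $\omega$ be the deterministic policy drawn by $\pi_m$, and let $\sigma=(\sigma_1,\dots,\sigma_m)$. By data processing,
$$
I(U;B)\le I(U;\sigma\mid\omega)\le m\log|\Sigma|,
$$
which proves (b).

For (c), let $v$ be a point of $\{1/m,\dots,(m-1)/m\}$ nearest to $V(U)$, so that $|v-V(U)|\le1/m$. Write $\mathrm{kl}$ for the relative entropy between Bernoulli distributions. For $p\ge v$, convexity in $p$ gives
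$$
\mathrm{kl}(p,v)\le(p-v)\frac{\log(1/v)}{1-v}\le\frac43|p-v|\log m,
$$
because the fraction is decreasing in $v$ and $m\ge4$. By symmetry the final bound also holds for $p\le v$.

A conditional mutual information is at most the average divergence from any reference law that depends only on the conditioning variables. Taking $\mathrm{Bernoulli}(v)^{\otimes m}$ as the reference law,
$$
\begin{aligned}
I(U;\sigma\mid\omega)&\le\log m+I(U;\sigma\mid\omega,v)\\
&\le\log m+\mathbb E\sum_{t=1}^m\mathrm{kl}(\mathcal L(A_t,U),v)\\
&\le\log m+\tfrac43\big(\sqrt{\Gamma m}+1\big)\log m .
\end{aligned}
$$
This is at most $3\sqrt{\Gamma m}\log m$ since $\sqrt{\Gamma m}\ge2$. ∎

The second lemma bounds the information ratio. Let $(B,X)$ be a random pair in $\mathcal A\times\mathcal X$ with finite range. Let $\bar u$ be the law of $X$ and $u_b$ its law given $B=b$. For a distribution $q$ on $\mathcal A_0$ define
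$$
\mathcal K(q,u)=\sum_aq(a)\,\mathrm{KL}\big(\Phi(a,u)\,\|\,\Phi(a,\bar u)\big),\qquad \mathcal I(q)=\mathbb E\,\mathcal K(q,u_B).
$$
Thus $\mathcal I(q)$ is the information gained about $B$ by drawing an action from $q$ and observing its signal.

**Lemma 4.** *There is a distribution $q$ on $\mathcal A_0$ such that*
$$
\mathcal L(q,\bar u)-\mathbb E\mathcal L(B,X)\le27\,\ell\varepsilon+2^{16}\ell^2\sqrt{\Gamma\,\mathcal I(q)}.
$$

We need a change of measure in which the expectation is taken under the reference environment. It is a form of the subadditivity of Hellinger distance (Jayram, 2009), and is proved in Appendix A.

**Lemma 5.** *Let $\mathbb P_u$ and $\mathbb P_{\bar u}$ be the laws of a $j$-round run of a policy against $u$ and $\bar u$. Let $q$ be the law under $\mathbb P_{\bar u}$ of the action in a uniformly random round. If $\mathrm{TV}(\mathbb P_u,\mathbb P_{\bar u})\ge1/4$, then $j\,\mathcal K(q,u)\ge2^{-9}$.*

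*Proof of Lemma 4.* **Step 1: reduction to pairs of environments.** Define
$$
s(u,u')=\inf_a\big(\Delta(a,u)+\Delta(a,u')\big)=2V\big(\tfrac{u+u'}2\big)-V(u)-V(u')\in[0,1].
$$
Let $B_1,B_2,\dots$ be independent copies of $B$, and put $U_i=2^{-i}\sum_{r=1}^{2^i}u_{B_r}$. Let $U_i'$ be an independent copy of $U_i$ and $s_i=s(U_i,U_i')$. Then
$$
\mathbb E\mathcal L(B,X)=\mathbb E\mathcal L(B,u_B)\ge\mathbb EV(U_0),\qquad
\mathbb EV(U_{i+1})-\mathbb EV(U_i)=\tfrac12\mathbb Es_i .
$$

The environment $U_{6\ell}$ averages $m^3$ terms. Run $\pi_m$ against it, producing each outcome by drawing a uniform index $r\in[m^3]$ and then sampling from $u_{B_r}$. The expected average loss is at most $\mathbb EV(U_{6\ell})+\varepsilon$.

With probability at least $1-1/(2m)$ the $m$ indices are distinct. Conditionally on this event the outcomes are i.i.d. with law $\bar u$, so the expected average loss is at least $V(\bar u)$. Losses are nonnegative and $1/m\le\varepsilon$, hence $V(\bar u)\le\mathbb EV(U_{6\ell})+2\varepsilon$. Telescoping gives
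$$
V(\bar u)-\mathbb E\mathcal L(B,X)\le2\varepsilon+\frac12\sum_{i=0}^{6\ell-1}\mathbb Es_i. \tag{1}
$$

**Step 2: stochastic policies distinguish conflicting pairs.** Let $q_j$ be the law of the action in a uniformly random round when $\pi_j$ is run against $\bar u$. Then $\Delta(q_j,\bar u)\le\varepsilon_j$.

Suppose that $s(u,u')\ge8\varepsilon_j$, and let $E$ be the event $\{\sum_{t\le j}\Delta(A_t,u)\ge4j\varepsilon_j\}$. On its complement we have $\sum_{t\le j}\Delta(A_t,u')\ge4j\varepsilon_j$. For the policy $\pi_j$, Markov's inequality gives $\mathbb P_u(E)\le1/4$ and $\mathbb P_{u'}(E^c)\le1/4$. So at least one of these two laws is at distance $1/4$ or more from $\mathbb P_{\bar u}$. By Lemma 5,
$$
j\big(\mathcal K(q_j,u)+\mathcal K(q_j,u')\big)\ge2^{-9}.
$$
Convexity of relative entropy gives $\mathbb E\mathcal K(q_j,U_i)\le\mathcal I(q_j)$. With $\rho_j=\min\{1,\,j\,\mathcal I(q_j)\}$, it follows that
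$$
\mathbb P(s_i\ge8\varepsilon_j)\le2^{10}\rho_j .
$$
Since $s_i<8\varepsilon_1$ and $\varepsilon_{j/4}=2\varepsilon_j$, we have
$$
s_i\le8\varepsilon+\sum_{j\in J}16\,\varepsilon_j\mathbf 1\{s_i\ge8\varepsilon_j\}.
$$
Put $\theta=\max_{j\in J}\rho_j\varepsilon_j$. Then $\mathbb Es_i\le8\varepsilon+2^{14}\ell\theta$, and (1) becomes
$$
V(\bar u)-\mathbb E\mathcal L(B,X)\le26\,\ell\varepsilon+3\cdot2^{14}\ell^2\theta. \tag{2}
$$

**Step 3: the sampling distribution.** Let $j$ attain the maximum in $\theta$, and take $q=\rho_jq_j+(1-\rho_j)q_m$. Then
$$
\Delta(q,\bar u)\le\theta+\varepsilon,\qquad \mathcal I(q)\ge\rho_j\,\mathcal I(q_j)\ge\rho_j^2/j=\theta^2/\Gamma .
$$
Add the first inequality to (2) and use the second to bound $\theta$. ∎

*Proof of Theorem 2.* Draw $(X_1,\dots,X_n)$ from any prior, and let $U$ be its empirical distribution. Generate $B$ from $U$ as in Lemma 3, using randomness hidden from the learner. The best fixed action has total loss $nV(U)$, while $B$ has total loss $n\mathcal L(B,U)$. So the Bayesian regret is at most
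$$
n\varepsilon+\mathbb E\sum_{t=1}^n\big(\mathcal L(A_t,X_t)-\mathcal L(B,X_t)\big).
$$
In round $t$ the learner applies Lemma 4 to the posterior law of $(B,X_t)$ and samples from the resulting distribution. Let $\mathcal I_t$ be the corresponding information gain. The history is conditionally independent of $B$ given the outcomes. The chain rule and data processing therefore give
$$
\mathbb E\sum_{t=1}^n\mathcal I_t=I\big(B;(A_t,\sigma_t)_{t\le n}\big)\le I\big(B;(X_t)_{t\le n}\big)=I(B;U)\le D .
$$
By Cauchy–Schwarz, the Bayesian regret is at most $28\ell n\varepsilon+2^{16}\ell^2\sqrt{n\Gamma D}$. The learner uses only $\mathcal A_0$, which does not depend on the prior, so Lemma 1 completes the proof. ∎

## 6 Classification of the rates

The main result says that Theorem 2 gives the exact limits.

**Theorem 6.** *Let $\alpha\in[1/2,1)$.*

1. *Every game with $\mathfrak S_n=\tilde O(n^\alpha)$ has $\mathfrak R_n=\tilde O(n^{(1+\alpha)/2})$. If it is a bandit, then $\mathfrak R_n=\tilde O(n^{2\alpha/(1+\alpha)})$.*
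2. *A compact bandit with $\mathfrak S_n=\tilde\Theta(n^\alpha)$ and $\mathfrak R_n=\tilde\Theta(n^\beta)$ exists if and only if $\alpha\le\beta\le2\alpha/(1+\alpha)$.*
3. *A compact game with these rates exists if and only if $\alpha\le\beta\le(1+\alpha)/2$.*

The examples are supplied by the following theorem, which is proved in the next section.

**Theorem 7.** *For every $\alpha\in[1/2,1)$ and $\gamma\in[0,1]$ there is a compact game with two signals for which*
$$
\mathfrak S_n=\tilde\Theta(n^\alpha),\qquad\mathfrak R_n=\tilde\Theta\big(n^{(\alpha+\gamma)/(1+\gamma)}\big).
$$
*If $\gamma\le\alpha$, then the game can be taken to be a bandit.*

*Proof of Theorem 6.* Suppose that $\mathfrak S_n=\tilde O(n^\alpha)$. Since $\alpha\ge1/2$, Theorem 2 applies with $\Gamma=\tilde O(m^{2\alpha-1})$. If $D=\tilde O(m^\gamma)$, choose $m$ within a factor of four of $n^{1/(1+\gamma)}$ to obtain
$$
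\mathfrak R_n=\tilde O\Big(nm^{\alpha-1}+\sqrt{n\,m^{2\alpha-1+\gamma}}\Big)=\tilde O\big(n^{(\alpha+\gamma)/(1+\gamma)}\big). \tag{3}
$$
Choice (b) gives $\gamma=1$ and choice (c) gives $\gamma=\alpha$. This proves the first part. Together with $\mathfrak S_n\le\mathfrak R_n$, it proves necessity in the other two parts. Sufficiency is Theorem 7. ∎

When the game may depend on the horizon, the gap is larger still. Call a bandit *linear of dimension $d$* if $\mathcal L(a,x)=\langle\phi(a),\psi(x)\rangle$ for maps $\phi,\psi$ into $\mathbb R^d$. The following is proved in Appendix B.

**Corollary 8.** *For every $n\ge2$ there is a finite bandit with $\log|\mathcal A|=O(\sqrt n\log^2n)$, linear of dimension $O(n^6)$, such that*
$$
\mathfrak S_n=O(\sqrt n\log^3n),\qquad\mathfrak R_n\ge n/80-2 .
$$

So with $k$ actions and bandit feedback, the ratio $\mathfrak R_n/\mathfrak S_n$ can be as large as $(\log k)^{1-o(1)}$.

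## 7 Proof of Theorem 7

The learner is rewarded for guessing a long password. Each outcome consists of the password and a depth. One word at or before that depth can be found by a slow search, and it gives quick access to all earlier words. Knowing every word up to the depth then gives quick access to the whole password.

Against i.i.d. outcomes one search suffices, made at the median depth. An adversary can instead increase the depth steadily, so that no search finishes in time.

**Vaults.** A *vault* has four parameters: a power of two $K\ge2$, an integer $M\ge1$ and amplitudes $\eta,\delta\in(0,1]$. Put $r=\lceil\log_2(2M)\rceil$. A *word* is an element of $[K]^r$, which we also view as a string of $r\log_2K$ bits. A *password* $y=(y_1,\dots,y_M)$ is a sequence of $M$ words, and $y_{p,c}$ is letter $c$ of word $p$.

The outcomes of the vault are the pairs $(y,h)$, where $h\in[M]$ is the *depth*. Its *probes* are the following sets of outcomes:
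$$
\begin{aligned}
\mathrm{depth}(p)&=\{h\ge p\},\\
\mathrm{letter}(p,c,z)&=\{h\ge p,\ y_{p,c}=z\},\\
\mathrm{back}(p,w,i,b)&=\{h\ge p,\ y_p=w,\ \text{bit $b$ of $y_i$ is }1\}\qquad(i<p),\\
\mathrm{ahead}(y',i,b)&=\{(y_1,\dots,y_h)=(y'_1,\dots,y'_h),\ \text{bit $b$ of $y_i$ is }1\}.
\end{aligned}
$$
Here $p,i\in[M]$, $c\in[r]$, $z\in[K]$ and $b\in[r\log_2K]$, while $w$ is a word and $y'$ is a password. A probe *fires* when the outcome belongs to it.

A game is built from one or more vaults. Its outcomes are the disjoint union of their outcomes, together with a null outcome that has no password. Its actions are a single safe action, all the probes, and one guess for each password of each vault. Signals are Bernoulli with the following means.

| Action | Mean signal at outcome $x$ |
|---|---|
| safe | $\frac12$ |
| probe $E$ | $\frac12+\frac\delta2\mathbf 1\{x\in E\}$ |
| guess $y'$ | $\frac12+\frac\eta2\big(\frac9{10}-\mathbf 1\{x\text{ has password }y'\}\big)$ |

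The amplitudes are those of the vault to which the action belongs, and passwords of different vaults count as different. In the *bandit version* the loss equals the mean signal. The *free version* differs only in that every probe has loss $1/2$.

**Lemma 9.** *In either version, a game containing a vault $(K,M,\eta,\delta)$ has $\mathfrak R_n\ge\eta n/40$ for $n\le MK/2$, and $\mathfrak S_n\ge\eta n/40$ for $n\le K/2$.*

*Proof.* Draw a password $y$ uniformly from the vault. Divide time into phases of $K/2$ rounds, and use the outcome $(y,h)$ throughout phase $h$. Fix a deterministic policy. Generate the signals by comparing their means with independent uniform variables, and fix these variables too. The run is now a function of $y$.

We say that actions of the vault *name* letters as follows.

- The probe $\mathrm{letter}(p,c,z)$ names $z$ at position $(p,c)$.
- The probe $\mathrm{back}(p,w,i,b)$ names $w_c$ at $(p,c)$ for every $c$.
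- The probe $\mathrm{ahead}(y',i,b)$ and the guess $y'$ name $y'_{p,c}$ at every $(p,c)$.

An action names at most one letter at each position. Phase $h$ is *cracked* once, for every $c$, the letter $y_{h,c}$ has been named at $(h,c)$ during that phase.

Consider an action in phase $h$ that leaves the phase uncracked. If it is a guess, it is wrong. If it is an ahead probe, a back probe with $p\ge h$ or a letter probe with $p>h$, it does not fire. Actions of other vaults have a mean signal that does not depend on $y$. Therefore:

> $(\ast)$ The mean signal is determined by the action, by $h$, by $y_1,\dots,y_{h-1}$ and, for a letter probe with $p=h$, by whether the named letter is correct.

Fix $h$ and $y_1,\dots,y_{h-1}$. Let $Y$ be the set of passwords with this prefix for which $h$ is the first cracked phase. By $(\ast)$, all passwords in $Y$ produce the same run before phase $h$. For $y\in Y$, let $t_c$ be the first round of phase $h$ in which $y_{h,c}$ is named at $(h,c)$.

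Take two passwords in $Y$ with the same vector $(t_1,\dots,t_r)$. We claim that their runs agree up to and including the action in round $\max_ct_c$. Suppose they agree up to the action in a round $t<\max_ct_c$. If $t<t_c$, a letter named at $(h,c)$ is wrong for both passwords. If $t\ge t_c$, the two passwords have the same letter at $(h,c)$, namely the one named in round $t_c$. By $(\ast)$ the signals in round $t$ agree, and hence so do the next actions. This proves the claim.

It follows that $(t_1,\dots,t_r)$ determines $y_h$ on $Y$, so $y_h$ takes at most $(K/2)^r$ values there. Thus $h$ is the first cracked phase with probability at most $2^{-r}$. Some phase is cracked with probability at most $M2^{-r}\le1/2$.

The guess $y$ is optimal in every round, with loss $1/2-\eta/20$. Every other action has loss at least $1/2$, and playing the guess $y$ cracks the current phase. So the expected regret is at least $\eta n/40$. When $n\le K/2$ the outcome sequence is constant, and the bound also applies to $\mathfrak S_n$. ∎

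**The stochastic policy.** Fix $u\in\mathcal U$. Call a password *dominant* if its outcomes have total probability more than $9/10$. If there is no dominant password, the safe action is optimal. Otherwise the corresponding guess is optimal and improves on the safe action by at most $\eta/20$.

Let $n\ge2$ and $T=\lceil1600\,\delta^{-2}\log n\rceil$. To *estimate* a probe $E$, play it $T$ times and return $2/\delta$ times the excess of the average signal over $1/2$. By Hoeffding's inequality, the result is within $1/20$ of $u(E)$ except with probability $2/n^2$. A probe is *positive* if its estimate is at least $1/4$.

> **Algorithm 1.** Input: a vault and the horizon $n$.
>
> 1. Estimate $\mathrm{depth}(p)$ for all $p$. Let $p$ be the largest index whose estimate is at least $1/2$.
> 2. Estimate $\mathrm{letter}(p,c,z)$ for all $c,z$. Let $w$ be the word spelled by the positive probes.
> 3. Estimate $\mathrm{back}(p,w,i,b)$ for all $i<p$ and all $b$. Reading positive probes as ones gives words $y'_1,\dots,y'_{p-1}$. Put $y'_p=w$ and complete $y'$ arbitrarily.
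> 4. Estimate $\mathrm{ahead}(y',i,b)$ for all $i,b$, and read off a password $\hat y$ in the same way.
> 5. Run a minimax two-armed bandit policy on the safe action and the guess $\hat y$.
>
> If a step does not determine a value, choose one arbitrarily. Stop when the horizon is reached.

**Lemma 10.** *Suppose the dominant password, if there is one, belongs to the input vault. In the bandit version, the regret of Algorithm 1 against $u$ is at most*
$$
3Tr\log_2(K)\,(\eta K+M)+2\sqrt n+2 .
$$
*In the free version the same bound holds with $\eta M$ in place of $M$.*

*Proof.* Steps 1–4 estimate at most $rK+3Mr\log_2K$ probes. One play of a probe $E$ has regret at most $\eta/20$ in the free version, and at most $\eta/20+u(E)/2$ in the bandit version. For fixed $p$ and $c$ the letter probes are disjoint. So the sum of $u(E)$ over all estimated probes is at most $r+3Mr\log_2K$. These facts give the first term.

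At most $n$ estimates are completed, so all are accurate except with probability $2/n$. The exceptional event contributes at most $2$ to the regret in Step 5. If one of the two arms in that step is optimal, its regret is at most $2\sqrt n$, by the $\sqrt{2kn}$ bound of Lattimore and Szepesvári (2019). It remains to show that $\hat y=y$ when $y$ is dominant and the estimates are accurate.

After Step 1, the outcomes of the vault with depth at least $p$ have probability at least $0.45$. Those with depth more than $p$ have probability at most $0.55$. Hence
$$
u(\text{password }y,\ h\ge p)>0.35,\qquad u(\text{password }y,\ h\le p)>0.35,
$$
while the outcomes without password $y$ have probability less than $0.1$.

In Step 2, a probe for a correct letter therefore has probability more than $0.35$ and is positive. Any other letter probe has probability less than $0.1$ and is not positive. So $w=y_p$. The same reasoning in Step 3 gives $y'_i=y_i$ for all $i\le p$.

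In Step 4, the probe for a bit equal to one fires on every $(y,h)$ with $h\le p$. The probe for a bit equal to zero fires on no outcome with password $y$. Thus $\hat y=y$. ∎

*Proof of Theorem 7.* Use one vault for each integer $g\ge1$, with
$$
K_g=2^g,\qquad M_g=\lceil K_g^\gamma\rceil,\qquad\eta_g=K_g^{\alpha-1},\qquad\delta_g=1/g .
$$
Take the bandit version if $\gamma\le\alpha$, and the free version otherwise.

*Compactness.* Both $\mathcal A$ and $\mathcal X$ are countable. Give each the topology of a convergent sequence, whose limits are the safe action and the null outcome, respectively. The loss and mean signal of an action in vault $g$ are constant outside the finitely many outcomes of that vault. They are also uniformly within $\max\{\eta_g,\delta_g\}$ of $1/2$, and this bound tends to zero. So $\mathcal L$ and $\Phi$ are jointly continuous.

*Lower bounds.* Apply Lemma 9 to the first vault with $K_g/2\ge n$ to obtain $\mathfrak S_n=\Omega(n^\alpha)$. The first vault with $M_gK_g/2\ge n$ has $K_g=O(n^{1/(1+\gamma)})$, so
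$$
\mathfrak R_n\ge\eta_gn/40=\Omega\big(n^{(\alpha+\gamma)/(1+\gamma)}\big).
$$

*Stochastic upper bound.* First estimate $\mathrm{depth}(1)$ in every vault with $K_g\le n$, which takes $O(\log^4n)$ rounds. If some estimate is at least $1/2$, run Algorithm 1 on that vault. Otherwise play the safe action. Inaccurate initial estimates contribute at most $2$ to the regret, so suppose they are accurate.

If no vault is selected, any dominant password lies in a vault with $K_g>n$. The safe action then has regret at most $\eta_gn/20\le n^\alpha$. If vault $g$ is selected, it has probability at least $0.45$, so no other vault contains a dominant password and Lemma 10 applies. We have $\eta_gK_g\le n^\alpha$, with $M_g\le2n^\alpha$ in the bandit version and $\eta_gM_g\le n^\alpha$ in the free version. Since $Tr\log_2K_g=O(\log^5n)$ and $\alpha\ge1/2$, this gives $\mathfrak S_n=O(n^\alpha\log^5n)$.

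*Adversarial upper bound.* Apply Theorem 2 with $\Gamma=Cm^{2\alpha-1}\log^{10}m$ for a large constant $C$, so that $\varepsilon\ge m^{\alpha-1}$. Let $\mathcal B$ consist of the safe action and the guesses of all vaults with $K_g\le m$. Probes never improve on the safe action, and the omitted guesses improve on it by at most $m^{\alpha-1}$. So choice (a) is available, with $D=O(m^\gamma\log^2m)$. Equation (3) finishes the proof. ∎

**Remark 11.** The separation does not depend on the choice of noise. Statement $(\ast)$ concerns the mean signal, so the lower bound holds even if the learner sees its losses exactly. The stochastic policy needs only subgaussian noise, up to constants. Appendix C shows that these games have adversarial regret at most $\sqrt n$ under full information.

## 8 Discussion and future directions

A stochastic policy with regret $S$ limits both factors in the information-theoretic bound. At the accuracy that it achieves, each bit about the comparator costs about $S$ in regret, and in a bandit about $S$ bits suffice. The vaults show that a non-stationary adversary can charge the full price for nearly every bit, even when a stationary adversary can charge it only once.

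**Fast rates.** With infinitely many actions the stochastic regret can grow more slowly than $\sqrt n$. We have not determined the possible adversarial rates in that range.

**Natural problems.** Our examples are built for the purpose, and the dimension in Corollary 8 is far from optimal. We do not know the largest ratio $\mathfrak R_n/\mathfrak S_n$ for linear bandits of dimension $d$, or whether a polynomial gap occurs for convex bandits.

**Algorithms.** For a given prior, the policy in Section 5 simulates a stochastic policy against the posterior predictive distribution and copies one of its actions. The passage to all sequences uses duality and is not efficient. An efficient reduction would be valuable, as would an extension to adaptive adversaries.

## References

- S. Aaronson, S. Ben-David and R. Kothari. Separations in query complexity using cheat sheets. *STOC*, 2016.
- G. Bartók, D. Foster, D. Pál, A. Rakhlin and Cs. Szepesvári. Partial monitoring: classification, regret bounds, and algorithms. *Mathematics of Operations Research*, 2014.
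- S. Bubeck, O. Dekel, T. Koren and Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. *COLT*, 2015.
- F. Chen, D. J. Foster, Y. Han, J. Qian, A. Rakhlin and Y. Xu. Assouad, Fano, and Le Cam with interaction: a unifying lower bound framework and characterization for bandit learnability. *NeurIPS*, 2024.
- F. Chen and A. Rakhlin. Decision making in changing environments: robustness, query-based learning, and differential privacy. arXiv preprint, 2025.
- O. Dekel, J. Ding, T. Koren and Y. Peres. Bandits with switching costs: $T^{2/3}$ regret. *STOC*, 2014.
- S. Dong and B. Van Roy. An information-theoretic analysis for Thompson sampling with many actions. *NeurIPS*, 2018.
- K. Fan. Minimax theorems. *Proceedings of the National Academy of Sciences*, 1953.
- D. J. Foster, N. Golowich and Y. Han. Tight guarantees for interactive decision making with the decision-estimation coefficient. *COLT*, 2023.
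- D. J. Foster, A. Rakhlin, A. Sekhari and K. Sridharan. On the complexity of adversarial decision making. *NeurIPS*, 2022.
- T. S. Jayram. Hellinger strikes back: a note on the multi-party information complexity of AND. *RANDOM*, 2009.
- T. Lattimore. Minimax regret for partial monitoring: infinite outcomes and Rustichini's regret. *COLT*, 2022.
- T. Lattimore and Cs. Szepesvári. An information-theoretic approach to minimax regret in partial monitoring. *COLT*, 2019.
- N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 1988.
- D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.
- D. Russo and B. Van Roy. Satisficing in time-sensitive bandit learning. *Mathematics of Operations Research*, 2022.

## Appendix A Proof of Lemma 5

A run consists of a deterministic policy and a string of $j$ signals. Suppose that $j\,\mathcal K(q,u)<2^{-9}$. Let
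$$
H(a)=1-\sum_{\sigma}\sqrt{\Phi(a,u)(\sigma)\,\Phi(a,\bar u)(\sigma)}\le\tfrac12\mathrm{KL}\big(\Phi(a,u)\,\|\,\Phi(a,\bar u)\big).
$$
Let $\tau$ be the first round $t$ with $\sum_{s\le t}H(A_s)>2^{-7}$, and put $\tau=j+1$ if there is none. Whether $\tau=t$ is known before the signal of round $t$ is drawn. By Markov's inequality, $\mathbb P_{\bar u}(\tau\le j)<2^{-10}/2^{-7}=1/8$.

Let $\mathbb P'$ be the law of the run whose signals follow $u$ before round $\tau$ and follow $\bar u$ from then on. Let $\mathbb G$ be the law of the run that draws each signal from the normalised geometric mean of its conditional laws under $\mathbb P'$ and $\mathbb P_{\bar u}$. Summing over runs $z$,
$$
\sum_z\sqrt{\mathbb P'(z)\,\mathbb P_{\bar u}(z)}=\mathbb E_{\mathbb G}\prod_{t<\tau}\big(1-H(A_t)\big)\ge1-2^{-7}.
$$
The standard bound on total variation by Hellinger distance gives $\mathrm{TV}(\mathbb P',\mathbb P_{\bar u})\le\sqrt{2\cdot2^{-7}}=1/8$. Finally, $\mathbb P_u$ and $\mathbb P'$ agree on every run with $\tau>j$. Therefore
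$$
\mathrm{TV}(\mathbb P_u,\mathbb P_{\bar u})=\sum_z\big(\mathbb P_{\bar u}(z)-\mathbb P_u(z)\big)_+\le\mathbb P_{\bar u}(\tau\le j)+\mathrm{TV}(\mathbb P',\mathbb P_{\bar u})<\tfrac14 . \qquad∎
$$

## Appendix B Proof of Corollary 8

Take the bandit version of a single vault with $\eta=\delta=1/2$, where $K=M$ is the smallest power of two with $K^2\ge2n$. Then $\log|\mathcal A|=O(Mr\log K)=O(\sqrt n\log^2n)$. Lemmas 9 and 10 give $\mathfrak R_n\ge n/80$ and $\mathfrak S_n=O(\sqrt n\log^3n)$.

It remains to reduce the dimension. Let $\kappa=n^{-2}$. Assign a unit vector $f(s)\in\mathbb R^{d_0}$ to each sequence $s$ of at most $M$ words, so that $|\langle f(s),f(s')\rangle|\le\kappa$ whenever $s\ne s'$. By Hoeffding's inequality and a union bound, normalised random sign vectors achieve this with
$$
d_0=O(\kappa^{-2}Mr\log K)=O(n^{4.5}\log^2n).
$$
Each guess, back probe and ahead probe involves one test of equality between sequences of words. Replace the indicator of this test by the corresponding inner product. Every loss changes by at most $\kappa$ and remains in $[0,1]$. The regret of any policy in any environment then changes by at most $2n\kappa+n^2\kappa\le2$.

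The new losses are linear in a vector $\psi(y,h)$ made up of the following parts:

- a constant coordinate, and the indicator of each depth probe and each letter probe;
- the block $f(y)$, for the guesses;
- for each $(p,i,b)$, the block $\mathbf 1\{h\ge p,\ \text{bit $b$ of $y_i$ is }1\}\,f(y_p)$, for the back probes;
- for each $(p,i,b)$, the block $\mathbf 1\{h=p,\ \text{bit $b$ of $y_i$ is }1\}\,f(y_1,\dots,y_p)$, for the ahead probes.

The null outcome has only the constant coordinate. There are $O(n\log^2n)$ coordinates and blocks in this list, so the dimension is $O(n^{5.5}\log^4n)=O(n^6)$. ∎

## Appendix C The vaults under full information

Suppose the learner sees $x_t$ after each round. For a password $y$, let $g_t(y)=\mathbf 1\{x_t\text{ has password }y\}-9/10$. Put $\kappa=1/(2\sqrt n)$, and let $\lambda_t(y)$ be the projection of $\kappa\sum_{s<t}g_s(y)$ onto $[0,1]$. At most one password has $\lambda_t(y)>0$. The learner guesses it with probability $\lambda_t(y)$ and otherwise plays the safe action.

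For each $y$ this is follow-the-regularised-leader on $[0,1]$ with regulariser $\lambda^2/(2\kappa)$. The standard bound states that for every $\lambda\in[0,1]$,
$$
\sum_{t=1}^ng_t(y)\big(\lambda-\lambda_t(y)\big)\le\frac{\lambda^2}{2\kappa}+\sum_{t=1}^ng_t(y)\big(\lambda_{t+1}(y)-\lambda_t(y)\big).
$$
Each term of the last sum is at most $\kappa$, and in each round it is nonzero for at most two passwords.

The best fixed action can be taken to be the safe action or a guess. Choose $\lambda=1$ for the password of that guess, if there is one, and $\lambda=0$ for all others. Multiply each inequality by the factor $\eta/2\le1/2$ of its vault and sum over passwords. The regret is at most $1/(4\kappa)+\kappa n=\sqrt n$. ∎
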